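\documentclass[12pt, draftcls, onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bd}{\overline{d}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Replacing One-Step Delayed Information Sharing by Signaling in Input-Coupled Networks with Local State Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study linear networks of arbitrary size whose players share information with asymmetric, possibly infinite, delays. Such a problem becomes partially nested once a unit-delay link is added along every coupling of the plant. We show that the added links are not needed for size-independent $\ell_2$ gain, under three conditions: the local data, the degree and the speed of propagation are bounded; each player measures its own state in noise; and each coupling that lacks a link carries the upstream input with a strength bounded below. If a law using the added links has gain $g$, then a nonlinear law without them has gain, and LQG cost per player, bounded in terms of $g$ and the local bounds alone. This gives a convex characterization of size-independent gain for nonclassical patterns. On networks of subexponential growth the added links do not change the optimal mean-square growth rate. For homogeneous nested chains with stabilizable subsystems, outside a boundary case, we find the exact exponent of the optimal cost, which is the same for all patterns with positive forward delay. Nonlinearity is essential: on a family with fixed subsystems, the cost per player is bounded under nonlinear laws and grows at least polynomially under every linear law, even a time-varying one. Examples show that neither the measurement condition nor the coupling condition can be dropped.
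\end{abstract}

\section{Introduction}

In a large networked plant, a disturbance can travel through the physical couplings faster than the controllers can report it to one another. Some couplings have a slow communication link beside them, and some have none. A designer needs to know whether the missing links cost a fixed amount per subsystem, or an amount that grows without bound with the size of the network.

The exact theory of decentralized LQG control largely assumes that no such link is missing. Witsenhausen \cite{Wi68} showed that optimal laws can be nonlinear, and Ho and Chu \cite{HoCh72} showed that they are linear when information is partially nested. For networks, partial nestedness and the related convexity conditions require messages to keep pace with the plant \cite{BaVo05,RoCoLa10}. Solved cases include one-step delayed sharing \cite{SaAt74}, the nested two-player problem \cite{LeNa13}, and state feedback over graphs with delays \cite{LaLe15}. Nayyar, Kalathil and Jain \cite{NaKaJa13} organized the two-player results by the pair $(d_{12},d_{21})$ of delays in the two directions, and treated the patterns $(1,0)$ and $(1,\infty)$. The latter is our starting point. On a nested plant it supplies a single link, with exactly the direction and the delay of the physical coupling. One may therefore ask whether the coupling could do the work of the link.

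For one fixed plant, and with stability as the only goal, communication through the plant is well understood. Fixed modes obstruct linear time-invariant laws \cite{WaDa73}, and linear time-varying laws remove those that can be removed \cite{AnMo81,GoAl97}; see \cite{PaSa13a} for an information-flow account. These results do not give bounds that are uniform in the size of the network. Quantitative results on signaling concern mainly two players. Quantization can beat linear laws by a factor that diverges with the plant parameters \cite{MiSa99}, and is within a constant factor of optimal in some problems \cite{GrPaSa13,PaSa13b}. Implicit and explicit channels are compared in \cite{GrSa10}. Size-independent guarantees such as \cite{ShLiQuWiAn23,ZhMa26}, on the other hand, rely on explicit communication between neighbors. Table~\ref{tab:lit} places the present results among these.

\begin{table}[htb]
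\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Pattern} & \textbf{Literature} & \textbf{Comments}\\ \hline
$(1,1)$, $(0,\infty)$ & \cite{SaAt74}, \cite{LeNa13} & two players, optimal law\\ \hline
$(1,0)$, $(1,\infty)$ & \cite{NaKaJa13} & two players, optimal law\\ \hline
links as fast as the plant & \cite{LaLe15} & any size, state feedback, optimal law\\ \hline
no links & \cite{WaDa73,AnMo81,GoAl97} & fixed plant, stabilizability\\ \hline
no links & \cite{GrPaSa13,PaSa13b} & two players, constant factor\\ \hline
slow or missing links & here & uniform in size, (A1)--(A3), local states measured\\ \hline
chain, $d_{12}\ge 1$, any $d_{21}$ & here & cost exponent, $B_1\neq0$, local states measured\\ \hline
\end{tabular}
\caption{Some results on delayed information sharing and on signaling.}
\label{tab:lit}
\end{table}

In this paper we compare an arbitrary delay pattern with its \emph{closure}, obtained by adding a unit-delay link along every coupling. We assume that the local data, the degree and the speed of propagation are bounded, that each player measures its own state in noise, and that each coupling without a fast link carries the upstream input with a strength bounded below. Under these assumptions we prove the following.
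\begin{enumerate}
\item A pattern admits size-independent $\ell_2$ gain if and only if its closure does, and this is equivalent to a convex condition. The LQG cost per player is then bounded as well (Theorem~\ref{thm:main}). The subsystems may all differ, and the graph may be an expander.
\item If the network has subexponential growth, the pattern and its closure have exactly the same optimal mean-square growth rate (Theorem~\ref{thm:rate}).
\item On a homogeneous nested chain with stabilizable subsystems, all patterns with $d_{12}\geq1$, from $(1,0)$ to $(\infty,\infty)$, have the same cost exponent, apart from a boundary case. We compute it (Theorem~\ref{thm:chain}).
\item The first statement is false for linear laws, even if they are time varying and have unlimited memory (Theorem~\ref{thm:linear}). Unlike the gaps in \cite{MiSa99,PaSa13b}, this gap diverges while all local parameters stay fixed.
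\end{enumerate}
We do not compute optimal laws, and our constants, although independent of size, are very large. The coupling assumption excludes purely local actuation when links are missing. Proposition~\ref{prop:sharp} shows that Theorem~\ref{thm:main} fails if either this assumption or the measurement assumption is removed.

Several ingredients are borrowed. Enlarging a pattern until the problem is convex is studied in \cite{RoMa12}. Messages are hidden in the low-order digits of an input in \cite{SaAt74}. Removing known interference modulo a lattice goes back to \cite{To71}, and to \cite{PhZaErKh11} for several senders. Logarithmic quantization for stabilization is due to \cite{ElMi01}. Our linear component is the system level realization of \cite{WaMaDo19}, in the approximate form of \cite{MaWaAn17}. The reduction to linear responses is in the spirit of the minimax team results of \cite{GaBeRa12}. The new tool is a code (Lemma~\ref{lem:code}) with which all players simultaneously pass vectors of any fixed dimension to their neighbors in one time step. It needs no common scale and no bound on the noise, and it perturbs each input by an arbitrarily small fraction of the message size.

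\section{General delayed information sharing patterns}\label{sec:general}

There are $n$ players. For $t\ge0$, the state and the measurement of player $i$ are
\begin{align}\label{eq:plant}
x_i(t)&=\sum_{j}\big(A_{ij}x_j(t-1)+B_{ij}u_j(t-1)\big)+v_i(t),\nonumber\\
y_i(t)&=x_i(t)+w_i(t).
\end{align}
All signals vanish for $t<0$, so $x(0)=v(0)$. We write $z=(x,u)$, $|\cdot|$ for the Euclidean norm, and $\|f\|_N^2=\sum_{t=0}^{N-1}|f(t)|^2$. Matrix norms are spectral norms.

A \emph{pattern} $d$ consists of delays $d_{ji}\in\{0,1,\dots,\infty\}$ from player $j$ to player $i$, with $d_{ii}=0$ and $d_{ji}\le d_{jl}+d_{li}$. The information structure is
\begin{equation}\label{eq:info}
\sF_i(t)=\{y_j(s):\ s+d_{ji}\le t\}.
\end{equation}
A \emph{law for $d$} makes each $u_i(t)$ a Borel function of $\sF_i(t)$. By the triangle inequality, whatever player $j$ computes at time $s$, including $u_j(s)$, is available to player $i$ at time $s+d_{ji}$.

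A law has \emph{gain at most $g$} if $\|z\|_N\le g\|(v,w)\|_N$ for every $N$ and all sequences $v,w$. Let $\gamma(d)$ be the infimum of the gains of all laws for $d$. In the LQG problem the entries of $v$ and $w$ are independent standard Gaussian variables, and the optimal cost per player is
\begin{equation}\label{eq:cost}
J(d)=\inf_{\text{laws for }d}\ \limsup_{N\to\infty}\frac{1}{nN}\,\E\|z\|_N^2 .
\end{equation}
Since $v(t)$ is independent of $z(t-1)$, we have $J(d)\ge1$ for every pattern, including the centralized one.

\subsubsection{The partially nested closure}

For $j\ne i$, we call $j\to i$ a \emph{coupling} if $[A_{ij}~B_{ij}]\ne0$. It is \emph{uncovered} if $d_{ji}>1$. Give a step from $j$ to $i$ length $1$ if it is an uncovered coupling, and length $d_{ji}$ otherwise. The shortest-path lengths $\bd_{ji}\le d_{ji}$ form a pattern, the \emph{closure} of $d$. For a nested two-player plant, the closure of $(\infty,\infty)$ is the pattern $(1,\infty)$ of \cite{NaKaJa13}.

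\begin{proposition}\label{prop:cone}
Under any law for $\bd$, and hence any law for $d$, the signals $x_i(t)$, $y_i(t)$ and $u_i(t)$ depend only on the noises $v_j(s),w_j(s)$ with $s+\bd_{ji}\le t$.
\end{proposition}
\begin{proof}
The state $x_i(t)$ is determined by $v_i(t)$ and by those $z_l(t-1)$ with $\bd_{li}\le1$. The input $u_i(t)$ is determined by those $y_l(s)$ with $s+\bd_{li}\le t$. Use induction on $t$ and the triangle inequality.
\end{proof}

The same induction shows that $u_j(s)$ can affect the information of player $i$ at time $t$ only if $s+\bd_{ji}\le t$. Thus $\bd$ is partially nested. The pattern $d$ in general is not. We make the following assumptions, with positive constants $p,a,b$ and an integer $\Delta$.
\begin{itemize}
\item[(A1)] Each $x_i$ and $u_i$ has dimension between $1$ and $p$, and $\|[A~B]\|\le a$.
\item[(A2)] For each $i$ and each integer $t\ge1$, at most $\Delta^t$ players $j$ satisfy $\min(\bd_{ij},\bd_{ji})\le t$.
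\item[(A3)] $\|B_{ij}\|\ge b$ for every uncovered coupling $j\to i$.
\end{itemize}
Assumption (A2) holds, for example, when the links have positive delays and each player has a bounded number of links and couplings. In the two-player model of \cite{NaKaJa13}, (A3) says that $B_{21}\ne0$ when the forward link is slow or absent. A \emph{family} is a collection of networks, each with its own pattern, that satisfy (A1)--(A3) with common constants.

\subsubsection{Linear responses from arbitrary laws}

Let $\lambda$ denote the unit delay, and let $\|\cdot\|_\infty$ denote the maximum of the norm over $|\lambda|=1$.

\begin{definition}
A \emph{$(T,g)$-certificate}, with $T\geq1$, is a pair of real matrix polynomials $X=\sum_{s=0}^TX(s)\lambda^s$ and $U=\sum_{s=0}^TU(s)\lambda^s$ such that $X(0)=I$, the blocks $X_{ij}(s)$ and $U_{ij}(s)$ vanish for $s<\bd_{ji}$, and
\begin{equation}\label{eq:cert}
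\left\|\begin{bmatrix}X\\U\end{bmatrix}\right\|_\infty\le g,\qquad
\big\|(I-\lambda A)X-\lambda BU-I\big\|_\infty\le\frac12 .
\end{equation}
\end{definition}

These conditions are convex in $(X,U)$, and they involve the pattern only through its closure.

\begin{lemma}\label{lem:cert}
Assume (A1). If some law for $\bd$, possibly nonlinear and time varying, has gain at most $g$, then there is a $(T,g)$-certificate with $T=\lceil4a^2g^2\rceil$.
\end{lemma}
This lemma and all later results are proved in the Appendix.

\subsubsection{A code for signaling through the plant}

A player that listens to the plant hears a sum of contributions from its neighbors. Each contribution contains a large term known only to its sender, and each sender is heard by several players. The next lemma deals with this channel. For a tuple $\mm=(m_l)$ of vectors, put $|\mm|_{\max}=\max_l|m_l|$.

\begin{lemma}\label{lem:code}
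Let each receiver $k$ have a set $I_k$ of at most $\Delta$ senders, and let each sender belong to at most $\Delta$ of these sets. For $l\in I_k$, let $f_{kl}\in\R^h$ and $b_{kl}\in\R$ satisfy $|f_{kl}|\le a$ and $0<b_0\le|b_{kl}|\le a$. For every $\eta\in(0,1)$ there are Borel encoders $P_l:\R^h\to\R$, Borel decoders $D_k:\R\to(\R^h)^{I_k}$, and a constant $\Lambda$ depending only on $\eta,h,a,b_0,\Delta$, with the following property. For $\mm=(m_l)_{l\in I_k}$, set
\[
r_k(\mm)=\sum_{l\in I_k}\big(f_{kl}'m_l+b_{kl}P_l(m_l)\big).
\]
Then, for all messages and all $\nu\in\R$,
\begin{equation}\label{eq:code}
|P_l(m_l)|\le\eta|m_l|,\qquad
\big|D_k(r_k(\mm)+\nu)-\mm\big|_{\max}\le3\eta|\mm|_{\max}+3\Lambda|\nu| .
\end{equation}
\end{lemma}

The large constant $\Lambda$ multiplies only the external noise. The messages, which circulate in the feedback loop, are multiplied by the small constant $\eta$. This is what will allow a small-gain argument.

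\subsubsection{Deriving the control law}

Fix a $(T,g)$-certificate. Let $I_k$ be the set of $l$ for which $l\to k$ is an uncovered coupling. The measurement obeys
\begin{equation}\label{eq:ydyn}
y(t)=Ay(t-1)+Bu(t-1)+\nu(t),\qquad \nu(t):=v(t)+w(t)-Aw(t-1).
\end{equation}

We first choose directions for sending and receiving. There is $\kappa=\kappa(p,\Delta)>0$ such that, for any $\Delta$ vectors in a space of dimension at most $p$, some unit vector $c$ satisfies $|c'\xi|\ge\kappa|\xi|$ for each of these vectors $\xi$. Indeed, $\Delta$ sufficiently thin equatorial bands cannot cover the sphere. Applying this to leading right singular vectors of the blocks $B_{kl}$ gives unit vectors $e_l$ with $|B_{kl}e_l|\ge\kappa b$ whenever $l\in I_k$. Applying it again gives unit vectors $c_k$ such that
\[
b_{kl}:=c_k'B_{kl}e_l\quad\text{satisfies}\quad|b_{kl}|\ge b_0:=\kappa^2b\qquad(l\in I_k).
\]

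Each player $j$ computes an internal signal $\omega_j$. When $\bd_{ji}\le T$, player $i$ obtains at time $t$ an approximate copy $\hat\omega^i_j(t)$ of $\omega_j(t-\bd_{ji})$, with $\hat\omega^i_i=\omega_i$. Player $i$ sets
\begin{align}
\omega_i(t)&=y_i(t)-\sum_{j:\,\bd_{ji}\le T}\ \sum_{s=\max(1,\bd_{ji})}^{T}X_{ij}(s)\,\hat\omega^i_j(t-s+\bd_{ji}),\label{eq:law1}\\
u^0_i(t)&=\sum_{j:\,\bd_{ji}\le T}\ \sum_{s=\bd_{ji}}^{T}U_{ij}(s)\,\hat\omega^i_j(t-s+\bd_{ji}),\label{eq:law2}\\
m_i(t)&=\big(y_i(t),\ u^0_i(t),\ (\hat\omega^i_j(t))_{j:\,\bd_{ji}\le T}\big),\label{eq:law3}\\
u_i(t)&=u^0_i(t)+e_iP_i(m_i(t)).\label{eq:law4}
\end{align}
Messages are padded with zeros to the dimension $h=p(2+\Delta^T)$. The encoders are those of Lemma~\ref{lem:code}, with $f_{kl}$ defined by $f_{kl}'m_l=c_k'(A_{kl}y_l+B_{kl}u^0_l)$.

If $l\notin I_k$, then either $[A_{kl}~B_{kl}]=0$ or $d_{lk}\le1$. So at time $t$ player $k$ can form
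\begin{align}\label{eq:received}
R_k(t)&=c_k'\Big(y_k(t)-\sum_{l\notin I_k}\big(A_{kl}y_l(t-1)+B_{kl}u_l(t-1)\big)\Big)\nonumber\\
&=r_k\big((m_l(t-1))_{l\in I_k}\big)+c_k'\nu_k(t),
\end{align}
where the second line follows from \eqref{eq:ydyn}.

It remains to route the copies. For each $j$, fix a shortest-path tree rooted at $j$ for the step lengths that define $\bd$. Let $l$ be the parent of $i$ in this tree. If $l\notin I_i$, put $\hat\omega^i_j(t)=\hat\omega^l_j(t-d_{li})$. If $l\in I_i$, let $\hat\omega^i_j(t)$ be the entry of $D_i(R_i(t))$ that estimates $\hat\omega^l_j(t-1)$.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:plant}--\eqref{eq:info} under (A1)--(A3).
\begin{enumerate}
\item[(i)] Given a $(T,g)$-certificate, there is $\eta$ for which \eqref{eq:law1}--\eqref{eq:received} is a law for $d$ whose gain is bounded in terms of $T,g,p,a,b,\Delta$ only.
\item[(ii)] For each $g$ there is $G=G(g,p,a,b,\Delta)$, independent of $n$, of the graph and of the pattern, such that
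\[
\gamma(\bd)<g\quad\Longrightarrow\quad\gamma(d)\le G\ \text{ and }\ J(d)\le2pG^2 .
\]
\item[(iii)] For a family, the following are equivalent: $\sup\gamma(d)<\infty$; $\sup\gamma(\bd)<\infty$; there are $T$ and $g$ such that every member has a $(T,g)$-certificate.
\end{enumerate}
\end{theorem}

\begin{remark}
Since every pattern costs at least $1$ per player, the law in (ii) is within a size-independent factor of the centralized optimum. The gain bound holds for every noise sequence. It therefore also bounds the cost for non-Gaussian noise of bounded second moments, with any correlation between subsystems.
\end{remark}

There is also an exact statement in terms of the LQG problem alone. For a family, let $\rho(d)$ be the infimum of those $\rho\ge1$ for which there are a constant $C$, and a law for each member, such that
\begin{equation}\label{eq:rate}
\E|z_i(t)|^2\le C\rho^{2t}\qquad\text{for all members, all $i$ and all $t$}.
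\end{equation}
Define $\rho(\bd)$ in the same way, using the closures. Let $V(t)$ be the largest number of players $j$ with $\min(\bd_{ij},\bd_{ji})\le t$, over all members and all $i$.

\begin{theorem}\label{thm:rate}
For a family satisfying (A1)--(A3) and $\log V(t)=o(t)$, we have $\rho(d)=\rho(\bd)$.
\end{theorem}

\section{The $(d_{12},d_{21})$ information sharing patterns on a chain}\label{sec:chain}

We now repeat the nested two-player plant along a line. For $k=1,\dots,n$, let
\begin{align}\label{eq:chain}
x_k(t+1)={}&A_0x_k(t)+A_1x_{k-1}(t)\nonumber\\
&+B_0u_k(t)+B_1u_{k-1}(t)+v_k(t+1),
\end{align}
with $x_0=0$, $u_0=0$ and $y_k=x_k+w_k$. In the pattern $(d_{12},d_{21})$, information takes $d_{12}$ steps per hop downstream and $d_{21}$ steps per hop upstream. Write $J_n$ for the cost \eqref{eq:cost}. Define
\[
M(\lambda,\zeta)=\begin{bmatrix}I-\lambda A_0-\zeta A_1&\ -\lambda B_0-\zeta B_1\end{bmatrix},
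\]
and let $\mathcal Z\subset\mathbb C^2$ be the set on which $M$ does not have full row rank. With $\inf\emptyset=\infty$, put
\[
r=\min\big(1,\ \inf\{|\zeta|:(\lambda,\zeta)\in\mathcal Z,\ |\lambda|\le1\}\big).
\]
Define $r^\circ$ in the same way with $|\lambda|<1$. If $(A_0,B_0)$ is stabilizable, then $r>0$ by the Hautus test and compactness.

\begin{theorem}\label{thm:chain}
Let $(A_0,B_0)$ be stabilizable and $B_1\ne0$. For all $d_{12}\in\{1,2,\dots,\infty\}$ and $d_{21}\in\{0,1,\dots,\infty\}$,
\[
2\log\frac1{r^\circ}\le\liminf_{n\to\infty}\frac{\log J_n}{n}\le\limsup_{n\to\infty}\frac{\log J_n}{n}\le2\log\frac1r .
\]
In particular, if $r=r^\circ$, all these patterns have the exponent $2\log(1/r)$. If $\mathcal Z$ does not meet the closed unit bidisc, then $\sup_nJ_n<\infty$.
\end{theorem}

The two bounds differ only when the smallest $|\zeta|$ is attained on $|\lambda|=1$ and cannot be approached from $|\lambda|<1$. For $d_{12}\ge2$ the problem is not partially nested, and the optimum is over all Borel laws.

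\begin{remark}
The condition $d_{12}\ge1$ matters. Take scalars $A_0=\mu$, $A_1=0$, $B_0=1$, $B_1=-\beta$, with $0<|\beta|<1<|\mu\beta|$. Then $\mathcal Z=\{(1/\mu,1/(\mu\beta))\}$, and the exponent is $2\log|\mu\beta|>0$. Under $(0,\infty)$, the law $u_k=-\mu y_k+\beta u_{k-1}$ has bounded cost per player. Thus the first step of forward delay is exponentially expensive, and further delay does not change the exponent.
\end{remark}

Without links, linear time-invariant laws need not attain the exponent.

\begin{proposition}\label{prop:lti}
In \eqref{eq:chain}, take $A_0=\operatorname{diag}(2,3)$, $A_1=0$, $B_0=(1,1)'$ and $B_1=(-\frac14,\frac14)'$, with the pattern $(\infty,\infty)$. Then $\sup_nJ_n<\infty$. However, every linear time-invariant law, of any order and possibly different for each player, costs at least $(15/4)^{2(n-1)}/n$ per player.
\end{proposition}

The next example shows why we assumed local state measurements and (A3). Subsystem $k$ has two scalar states and a scalar input. Omitting the process noise, which enters as before,
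\begin{equation}\label{eq:shear}
\alpha_k(t+1)=2\big(\beta_{k-1}(t)+u_{k-1}(t)\big),\qquad\beta_k(t+1)=2\alpha_{k-1}(t).
\end{equation}

\begin{proposition}\label{prop:sharp}
Consider \eqref{eq:shear} for $k=1,\dots,n$, with no links, in either of two versions.
\begin{enumerate}
\item[(a)] Player $k$ owns both states and $u_k$, but measures only $\alpha_k$, in noise. Here (A1)--(A3) hold.
\item[(b)] The state $\beta_k$ belongs to a separate player whose input has no effect. Here all local states are measured, and (A1) and (A2) hold.
\end{enumerate}
In both versions $\gamma(\bd)$ is bounded in $n$, while $J(d)\ge4^{n-2}/n$.
\end{proposition}

\section{Linear laws with no information sharing}\label{sec:linear}

Time variation is the classical remedy when decentralized time-invariant laws fail \cite{AnMo81}. It is not enough for size-independent performance. Call a law without links \emph{linear} if $u_i(t)=\sum_{s\le t}K_i(t,s)y_i(s)$, where the matrices $K_i(t,s)$ are arbitrary and may be chosen with full knowledge of the network.

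\begin{theorem}\label{thm:linear}
For every $\alpha>0$ there is a family of networks \eqref{eq:plant} with no links, satisfying (A1)--(A3) and having sizes $n\to\infty$, such that
\begin{enumerate}
\item[(i)] $\sup\gamma(d)<\infty$ and $\sup J(d)<\infty$;
\item[(ii)] on a member of size $n$, every linear law costs at least $n^\alpha$ per player.
\end{enumerate}
\end{theorem}

The networks are layers of identical modules. Each module amplifies a vector signal, and contains an actuator that could cancel the result if it knew the signal. The actuator hears only one scalar per time step. The code of Lemma~\ref{lem:code} conveys the whole vector accurately enough, whereas a linear law can only make a correction of rank two. An expander wiring prevents these corrections from accumulating from layer to layer.

\section{Future Work}

Three questions remain open. Proposition~\ref{prop:sharp} shows that with partial measurements, or with couplings that carry no input, the closure no longer decides whether performance can be independent of size; we do not know what replaces it. The networks in Theorem~\ref{thm:linear} grow exponentially, and we do not know whether linear time-varying laws suffice on lattices. Finally, we have made no attempt to find the true dependence of $G$ on $g$.

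\appendices

\section{Proofs of Theorems and Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We first replace the law by a linear response on a finite horizon, and then average that response in time.

Set $w=0$ and consider the times $0,\dots,T-1$. The closed loop is a Borel map $f:v\mapsto z$ with $|f(v)|\le g|v|$. Let $\mathcal L$ be the affine space of matrices $\Phi=(\Phi(t,s))$ such that $z=\Phi v$ satisfies the state equation for every $v$, and $\Phi_{ij}(t,s)=0$ unless $s+\bd_{ji}\le t$.

For $\Sigma\succ0$, take $v\sim\mathcal N(0,\Sigma)$ and put $\Phi_\Sigma=\E[f(v)v']\Sigma^{-1}$. The state equation is linear, so $\Phi_\Sigma v$ satisfies it. If a component $f_c$ depends only on a subvector $v_S$, Gaussian conditioning gives
\[
\E[f_c\,v']\Sigma^{-1}=\E[f_c\,v_S']\,\Sigma_{SS}^{-1}\,\Sigma_{S,\cdot}\,\Sigma^{-1},
\]
and this row is supported on $S$. By Proposition~\ref{prop:cone}, $\Phi_\Sigma\in\mathcal L$. Since $\Phi_\Sigma v$ is the orthogonal projection of $f(v)$ on the linear functions of $v$,
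\[
\tr(\Phi_\Sigma\Sigma\Phi_\Sigma')\le\E|f(v)|^2\le g^2\tr\Sigma .
\]
Hence $\inf_{\Phi\in\mathcal L}\tr(\Phi\Sigma\Phi')\le g^2\tr\Sigma$. The same holds for singular $\Sigma\succeq0$, by comparison with $\Sigma+\epsilon I$.

For a continuous convex--concave function on a product of convex sets, one of which is compact, the infimum and the supremum may be exchanged \cite{Si58}. Therefore
\[
\inf_{\Phi\in\mathcal L}\|\Phi\|^2=\inf_{\Phi\in\mathcal L}\ \max_{\Sigma\succeq0,\ \tr\Sigma=1}\tr(\Phi\Sigma\Phi')\le g^2 .
\]
The infimum is attained. Let $\Phi$ be a minimizer, and define
\[
Z(s)=\begin{bmatrix}X(s)\\U(s)\end{bmatrix}=\frac1T\sum_{\tau=0}^{T-1-s}\Phi(\tau+s,\tau)\quad(0\le s<T),\qquad Z(T)=0 .
\]
The support condition is inherited from $\Phi$, and the state equation gives $X(0)=I$. For $|\lambda|=1$, let $E_\lambda$ be the isometry $\xi\mapsto T^{-1/2}(\lambda^{-\tau}\xi)_{0\le\tau<T}$. Then $\sum_sZ(s)\lambda^s=E_\lambda^*\Phi E_\lambda$, which has norm at most $g$. The state equation also gives
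\[
X(s+1)-[A~B]Z(s)=-\tfrac1T[A~B]\,\Phi(T-1,T-1-s),\qquad0\le s<T .
\]
So $(I-\lambda A)X-\lambda BU-I$ equals $-T^{-1/2}\lambda^T[A~B]$ times the last block row of $\Phi E_\lambda$. Its norm is at most $ag/\sqrt T\le\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Each sender writes a floating-point description of its message at several scales just below the size of that message. The repetition ensures that some scale is readable for all senders at once. We may assume $b_0\le1\le a$.

\emph{Parameters.} Color the receivers with the residues modulo $\Gamma=\Delta^2+1$ so that receivers with a common sender have different colors. A greedy coloring does this. An integer $q$, called a \emph{level}, \emph{belongs to} $k$ if it is congruent to the color of $k$. For each $k$, number the senders $l\in I_k$ by distinct integers $\iota_k(l)\in\{1,\dots,\Delta\}$. Put $W=(2\Delta+1)\Gamma$.

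For $K\ge2$, partition the shell $\{\xi\in\R^h:K\le|\xi|<K^{W+2}\}$ into Borel cells, numbered $1,\dots,Q-1$, such that $|\xi-\tilde\xi|\le\eta|\xi|$ for any two points of one cell. The shell is covered by $\lceil(W+1)\log_2K\rceil$ dyadic shells, and each of these needs a number of cells depending only on $h$ and $\eta$. So we can take $Q=O(\log K)$. Fix $K$ so large that
\begin{equation}\label{eq:K}
\epsilon:=\frac{2a}{b_0K}\le\min\Big(\eta,\ \frac{Q^{-\Delta}}{4\Delta}\Big).
\end{equation}

\emph{Encoder.} Put $P_l(0)=0$. For $m\ne0$, define its \emph{height} $q(m)\in\mathbb Z$ by
\[
K^{q(m)+1}\le|m|<K^{q(m)+2}.
\]
For $q(m)-W\le q\le q(m)$, let $\sigma_q(m)\in\{1,\dots,Q-1\}$ be the number of the cell containing $K^{-q}m$. Put $\sigma_q(m)=0$ if $q\ge q(m)+3$ or $m=0$. At other levels $\sigma_q(m)$ is undefined.

Start from $P=0$ and visit $q=q(m),q(m)-1,\dots,q(m)-W$ in turn. At most one receiver $k$ of $l$ has $q$ belonging to it. If there is one, add to $P$ the least nonnegative number that makes
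\begin{equation}\label{eq:write}
K^{-q}\big(f_{kl}'m+b_{kl}P\big)\equiv\sigma_q(m)\,Q^{-\iota_k(l)}\pmod1 .
\end{equation}
This increment is at most $K^q/b_0$. Let $P_l(m)$ be the final value. It is a Borel function of $m$, and
\[
|P_l(m)|\le\frac{2K^{q(m)}}{b_0}\le\frac{2|m|}{b_0K}\le\eta|m| .
\]

The increments made after level $q$ total at most $2K^{q-1}/b_0$, so they move the left side of \eqref{eq:write} by at most $\epsilon$. If $q\ge q(m)+3$ or $m=0$, then $|m|<K^{q-1}$, so the left side has modulus at most $2a/K\le\epsilon$. We conclude that, with $P=P_l(m)$, \eqref{eq:write} holds up to an error $\epsilon$ at every level $q$ that belongs to $k$ and at which $\sigma_q(m)$ is defined.

\emph{Separation.} Fix $k$ and put $\Lambda=4K^{W+2}Q^\Delta$. We claim that any two tuples satisfy
\begin{equation}\label{eq:sep}
|\mm-\tilde\mm|_{\max}\le\eta S+\Lambda|r_k(\mm)-r_k(\tilde\mm)|,\qquad S:=\max(|\mm|_{\max},|\tilde\mm|_{\max}).
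\end{equation}
Assume $S>0$, and let $q^*$ be the largest height among the at most $2\Delta$ nonzero messages in the two tuples. Exactly $2\Delta+1$ levels in $(q^*-W,q^*]$ belong to $k$. In this range, $\sigma_q(m)$ can be undefined only at $q(m)+1$ and $q(m)+2$, and at most one of these two levels belongs to $k$. So there is a level $q\in(q^*-W,q^*]$ belonging to $k$ at which $\sigma_q$ is defined for all the messages. Note that $K^{q+1}\le S<K^{q+W+2}$.

By \eqref{eq:K}, the number $K^{-q}r_k(\mm)$ is within $Q^{-\Delta}/4$, modulo $1$, of
\[
\sum_{l\in I_k}\sigma_q(m_l)\,Q^{-\iota_k(l)},
\]
and likewise for $\tilde\mm$. These sums are expansions in base $Q$, so different digit strings give values at least $Q^{-\Delta}$ apart modulo $1$.

Suppose that $|r_k(\mm)-r_k(\tilde\mm)|<K^qQ^{-\Delta}/2$. Then $\sigma_q(m_l)=\sigma_q(\tilde m_l)$ for all $l$. If the common digit is nonzero, then $K^{-q}m_l$ and $K^{-q}\tilde m_l$ lie in one cell, and $|m_l-\tilde m_l|\le\eta S$. If it is zero, then $|m_l-\tilde m_l|\le2K^{q-1}\le2K^{-2}S\le\eta S$. Suppose instead that $|r_k(\mm)-r_k(\tilde\mm)|\ge K^qQ^{-\Delta}/2$. Then
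\[
|\mm-\tilde\mm|_{\max}\le2S\le2K^{q+W+2}\le\Lambda|r_k(\mm)-r_k(\tilde\mm)| .
\]
This proves \eqref{eq:sep}.

\emph{Decoder.} For $R\in\R$, let $\phi(R,\mm)=\eta|\mm|_{\max}+\Lambda|R-r_k(\mm)|$ and $\phi_*(R)=\inf_\mm\phi(R,\mm)$. The function $\phi_*$ is Lipschitz. It is positive for $R\ne0$, because $|r_k(\mm)|\le2a\Delta|\mm|_{\max}$. Choose a sequence of tuples $\mm^1,\mm^2,\dots$ such that the points $(\mm^j,r_k(\mm^j))$ are dense in the graph of $r_k$. For $R\neq0$, let $D_k(R)$ be the first $\mm^j$ with $\phi(R,\mm^j)\le2\phi_*(R)$, and put $D_k(0)=0$. This map is Borel. By \eqref{eq:sep}, for every $\mm$,
\[
|D_k(R)-\mm|_{\max}\le\phi(R,D_k(R))+\phi(R,\mm)\le3\phi(R,\mm).
\]
Taking $R=r_k(\mm)+\nu$ gives \eqref{eq:code}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We first check that the law is well defined. The decoders at time $t$ use only $y(t)$, $y(t-1)$ and $u(t-1)$. Every copy appearing in \eqref{eq:law1} equals either an earlier value of some $\omega_j$ or an output of a decoder at a time no later than $t$. So at each time we can run the decoders, compute $\omega(t)$, and then evaluate \eqref{eq:law2}--\eqref{eq:law4}. Player $i$ uses a quantity computed by player $l$ only after a delay of at least $d_{li}$. Hence this is a law for $d$.

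Fix $N$, and write $\|\cdot\|$ for $\|\cdot\|_N$. Below, $C$ denotes constants that depend only on $T,g,p,a,\Delta$. In particular they do not depend on $\eta$, $n$ or $N$. Let
\[
\delta_k(t)=\big|D_k(R_k(t))-(m_l(t-1))_{l\in I_k}\big|_{\max},\qquad\pi_i(t)=P_i(m_i(t)),
\]
with $\delta_k=0$ if $I_k$ is empty. Put $\mathcal E=\|\delta\|+\|\pi\|$, which is finite. By \eqref{eq:code} and \eqref{eq:received},
\begin{equation}\label{eq:loop1}
\mathcal E\le(1+3\sqrt\Delta)\,\eta\|m\|+3\Lambda\|\nu\| .
\end{equation}

A copy is altered only when it crosses an uncovered coupling, and then by at most the decoding error of the receiver. Summing along the tree path from $j$ to $i$ gives
\begin{equation}\label{eq:copy}
\big|\hat\omega^i_j(t)-\omega_j(t-\bd_{ji})\big|\le\sum_{k:\,\bd_{ki}\le T}\ \sum_{\tau=0}^{T}\delta_k(t-\tau).
\end{equation}
By (A2), the right side has at most $(T+1)\Delta^T$ terms, and each $\delta_k(\cdot)$ at a given time occurs for at most $(T+1)\Delta^{2T}$ triples $(i,j,t)$. So the copy errors together have norm at most $C\|\delta\|$. Every block of $X$ and $U$ has norm at most $g$. Thus \eqref{eq:law1}, \eqref{eq:law2} and \eqref{eq:law4} read
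\begin{equation}\label{eq:pert}
y=X\omega+\epsilon^y,\qquad u=U\omega+\epsilon^u,\qquad\|\epsilon^y\|+\|\epsilon^u\|\le C\mathcal E .
\end{equation}
Substituting into \eqref{eq:ydyn},
\[
\big((I-\lambda A)X-\lambda BU\big)\omega=\nu-(I-\lambda A)\epsilon^y+\lambda B\epsilon^u .
\]
A matrix polynomial $F$ in $\lambda$ satisfies $\|Ff\|_N\le\|F\|_\infty\|f\|_N$. So \eqref{eq:cert} gives $\|\omega\|\le2\|\nu\|+C\mathcal E$. With \eqref{eq:law3}, \eqref{eq:copy} and \eqref{eq:pert}, this yields
\begin{equation}\label{eq:loop2}
\|y\|+\|u\|+\|m\|\le C_1(\|\nu\|+\mathcal E),
\end{equation}
where $C_1\ge1$ depends only on $T,g,p,a,\Delta$.

Choose $\eta=1/(2C_1(1+3\sqrt\Delta))$, which fixes $\Lambda$. Then \eqref{eq:loop1} and \eqref{eq:loop2} give $\mathcal E\le(1+6\Lambda)\|\nu\|$. Finally, $x=y-w$ and $\|\nu\|\le(2+a)\|(v,w)\|$. So the gain is at most $1+C_1(2+6\Lambda)(2+a)$.

(ii) Combine Lemma~\ref{lem:cert} with (i). The cost bound follows from $\E\|(v,w)\|_N^2\le2pnN$.

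(iii) The first condition implies the second because $\gamma(\bd)\le\gamma(d)$. The second implies the third by Lemma~\ref{lem:cert}, and the third implies the first by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Clearly $\rho(\bd)\le\rho(d)$. Suppose that laws for $\bd$ satisfy \eqref{eq:rate}, and let $\rho_1>\rho$. Put $Z(t)=\E[z(t)v(0)']$, with state part $X(t)$. Then $X(0)=I$ and $X(t+1)=[A~B]Z(t)$. By Proposition~\ref{prop:cone}, $Z_{ij}(t)=0$ for $t<\bd_{ji}$. By the Cauchy--Schwarz inequality, $\|Z_{ij}(t)\|\le\sqrt C\rho^t$. Each block row and block column has at most $V(t)$ nonzero blocks, so $\|Z(t)\|\le\sqrt C\rho^tV(t)$.

Consider the plant $(A/\rho_1,B/\rho_1)$, which satisfies (A1)--(A3) with $b/\rho_1$ in place of $b$. For the polynomial $\sum_{t=0}^T\rho_1^{-t}Z(t)\lambda^t$, the residual in \eqref{eq:cert} is $-(\lambda/\rho_1)^{T+1}[A~B]Z(T)$. Since $\log V(t)=o(t)$, this polynomial is a $(T,g)$-certificate for some $T$ and $g$ common to the family. Theorem~\ref{thm:main}(i) gives laws for $d$ on the scaled plants, with a common gain bound $G$.

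Multiplying all signals of the original plant by $\rho_1^{-t}$ gives the signals of the scaled plant. So these laws can be applied to the original plant. By Proposition~\ref{prop:cone}, $z_i(t)$ is unchanged if we set to zero all noises with $s+\bd_{ji}>t$. Applying the gain bound to that noise sequence gives
\[
\rho_1^{-2t}|z_i(t)|^2\le G^2\sum_{(j,s):\ s+\bd_{ji}\le t}\big(|v_j(s)|^2+|w_j(s)|^2\big).
\]
Hence $\E|z_i(t)|^2\le2pG^2(t+1)V(t)\rho_1^{2t}$. The factor $(t+1)V(t)$ is subexponential, so $\rho(d)\le\rho_1$. Let $\rho_1$ decrease to $\rho(\bd)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\emph{Upper bound.} It is enough to treat the pattern $(\infty,\infty)$, whose closure is $(1,\infty)$. Let $0<\theta<r$, or let $\theta=1$ if $\mathcal Z$ misses the closed bidisc. Then $M_\theta(\lambda,\zeta):=M(\lambda,\theta\zeta)$ has full row rank on the closed bidisc.

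In the algebra of functions continuous on the closed bidisc and holomorphic inside, finitely many functions with no common zero generate the unit ideal \cite[Ch.~11]{Ru91}. Applying this to the maximal minors of $M_\theta$, and using their adjugates, we obtain a matrix $F$ over this algebra with $M_\theta F=I$. Averaging $F$ with $\overline{F(\bar\lambda,\bar\zeta)}$ makes its Taylor coefficients real. Since $M_\theta(0,0)=[I~0]$, the upper block of $F(0,0)$ is $I$. The Fej\'er means of $F$ converge uniformly and have the same constant term. So there is a real polynomial $\tilde F$ with that constant term such that $\|M_\theta\tilde F-I\|\le\frac12$ on the bidisc.

Let $S$ be the $n\times n$ lower shift, and substitute $\zeta=\lambda S$. This substitution respects products. For $|\lambda|=1$ it produces a finite section of a block Toeplitz operator, whose norm is at most the maximum of the symbol over $|\zeta|=1$. The coefficient of $\lambda^s$ contains only powers $S^k$ with $k\le s$. Hence $\tilde F(\lambda,\lambda S)$ is a certificate for the chain with data $(A_0,\theta A_1,B_0,\theta B_1)$, with $T$ and $g$ independent of $n$. That chain satisfies (A1)--(A3) with $\Delta=3$ and $b=\theta\|B_1\|$. By Theorem~\ref{thm:main}(i), it has a law without links whose gain is at most a constant $G$ independent of $n$.

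Multiplying all signals of player $k$ by $\theta^k$ turns \eqref{eq:chain} into the scaled chain. So $J_n\le2pG^2\theta^{-2n}$. Letting $\theta$ increase to $r$ gives the upper bound, and $\theta=1$ gives the last assertion.

\emph{Lower bound.} Since $J_n\ge1$, we may assume $r^\circ<1$. Take $(\lambda,\zeta)\in\mathcal Z$ with $|\lambda|<1$ and $0<|\zeta|<1$, and a unit vector $\ell$ with $\ell^*M(\lambda,\zeta)=0$. Consider any law with finite cost $J$ per player. Then $\E\|z\|_N^2=O(N)$.

Fix $s\ge0$. As $d_{12}\ge1$, we have $\bd_{1k}=k-1$ for any $d_{21}$. By Proposition~\ref{prop:cone}, $\E[z_k(t)v_1(s)']=0$ for $t<s+k-1$. Define the convergent series
\[
F_k=\sum_{\tau\ge0}\lambda^\tau\,\E\big[z_k(s+k-1+\tau)\,v_1(s)'\big].
\]
The dynamics give $M(\lambda,0)F_1=I$, and $M(\lambda,0)F_k=[A_1~B_1]F_{k-1}$ for $k\ge2$. Therefore
\[
M(\lambda,\zeta)\sum_{k=1}^n\zeta^{k-1}F_k=I-\zeta^n[A_1~B_1]F_n .
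\]
Multiplying by $\ell^*$ shows that $\|F_n\|\ge|\zeta|^{-n}/\|[A_1~B_1]\|$. By the Cauchy--Schwarz inequality,
\[
\sum_{\tau\ge0}|\lambda|^\tau\,\E|z_n(s+n-1+\tau)|^2\ge c\,|\zeta|^{-2n},\qquad c=\frac{1-|\lambda|}{\|[A_1~B_1]\|^2}.
\]
Average over $0\le s<N$. The average of the left side is at most $\sum_\tau|\lambda|^\tau N^{-1}\E\|z\|^2_{N+n+\tau}$. The terms of this series are dominated by a summable sequence, so its limit superior is at most $nJ/(1-|\lambda|)$. Thus $J_n\ge c(1-|\lambda|)|\zeta|^{-2n}/n$. Take logarithms, let $n\to\infty$, and then let $|\zeta|$ approach $r^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lti}]
Here $\mathcal Z=\{(\frac12,2),(\frac13,-\frac43)\}$, so $J_n$ is bounded by Theorem~\ref{thm:chain}.

Consider a linear time-invariant law of finite cost. All closed-loop responses to noise lie in the Hardy space $H^2$ of the unit disc. For $k\ge2$, let $T_k$ be the response of $u_k$ to $u_{k-1}$. Since $u_{k-1}$ enters subsystem $k$ as a delayed process noise would, $T_k$ lies in $H^2$, and $T_k(0)=0$. For the same reason, the two state responses
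\[
\frac{\lambda(T_k-\frac14)}{1-2\lambda}\qquad\text{and}\qquad\frac{\lambda(T_k+\frac14)}{1-3\lambda}
\]
lie in $H^2$. Hence $T_k(\frac12)=\frac14$ and $T_k(\frac13)=-\frac14$. As $T_k$ is real on the real axis, it has a zero in $(\frac13,\frac12)$.

Let $T_1$ be the response of $u_1$ to the second entry of $v_1$. The corresponding state response is $(1+\lambda T_1)/(1-3\lambda)$, so $T_1(\frac13)=-3$. The response of $u_n$ to this noise is $F=T_1T_2\cdots T_n$, and $|F(\frac13)|=3\cdot4^{-(n-1)}$. Counted with multiplicity, $F$ has at least $n-1$ zeros at $0$ and at least $n-1$ zeros in $(\frac13,\frac12)$. At $\lambda=\frac13$, their Blaschke factors have modulus $\frac13$ and at most $\frac15$, respectively. Dividing them out preserves the $H^2$ norm, and $|f(\frac13)|\le(9/8)^{1/2}\|f\|_{H^2}$ for every $f\in H^2$. So $\|F\|_{H^2}\ge(15/4)^{n-1}$. The cost per player is at least $\|F\|_{H^2}^2/n$.
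\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $y_k=\alpha_k+w_k$. In both versions, the closure allows $u_k(t)=-2y_{k-1}(t-1)$, with $u_1=0$. Then $\beta_k(t)+u_k(t)$ is a fixed linear combination of at most two noise entries. Consequently every state and input is a fixed linear combination of a bounded number of nearby noise entries. So $\gamma(\bd)$ is bounded.

Now take any law without links. Fix $s\ge0$, and condition on all noises except the two process noises entering $(\alpha_1,\beta_1)$ at time $s$. Let $\xi_k=(\alpha_k,\beta_k)(s+k-1)$. The two free noises do not reach subsystem $k$ before time $s+k-1$. So $u_k(s+k-1)$ is a Borel function $\varphi_k$ of $\alpha_k(s+k-1)$ alone. Thus $\xi_{k+1}$ is the image of $\xi_k$ under
\[
(\alpha,\beta)\mapsto2\big(\beta+\varphi_k(\alpha),\ \alpha\big)+\text{const}.
\]
This is a Borel bijection of the plane, and by Fubini's theorem it multiplies area by $4$. The conditional density of $\xi_1$ is at most $1/(2\pi)$, so that of $\xi_n$ is at most $4^{-(n-1)}/(2\pi)$. Hence $|\xi_n|^2\le4^{n-1}$ has probability at most $\frac12$, and $\E|\xi_n|^2\ge4^{n-1}/2$. This holds for every $s$, and there are at most $2n$ players.
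\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{The network.} Let $\theta=72^{\alpha+1}$. All square submatrices of the $72\times72$ Cauchy matrix $(1/(i+j))$ are nonsingular. Let $H$ be a multiple of it such that every $3\times3$ submatrix has smallest singular value at least $\sqrt3\,\theta$.

A \emph{module} has three players. The first has state $\xi\in\R^{72}$ and a scalar input $u^1$. The second has state $\chi\in\R^{72}$ and a scalar input $u^2$. The third has a scalar state $\sigma$ and an input $u^3\in\R^{72}$. With $\one$ the all-ones vector, and omitting the process noise,
\begin{align*}
\chi(t+1)&=H\xi(t)+\one u^1(t),\qquad\sigma(t+1)=u^1(t),\\
o(t)&:=\chi(t)+\one u^2(t)+u^3(t).
\end{align*}
There are layers $0,\dots,L$, each containing $N_0=64L\kappa_0^2$ modules, where $\kappa_0=2\cdot72^L$. Between consecutive layers, for each $j\in\{1,\dots,72\}$, a bijection matches the modules of one layer with those of the next. Along each matched pair runs a \emph{wire}: the downstream $\xi_j(t+1)$ equals the upstream $o_j(t)$ plus noise. In layer $0$, $\xi$ is pure noise. The size is $n=3N_0(L+1)$. Assumptions (A1)--(A3) hold with $b=1$, and with the other constants independent of $L$ and of the bijections.

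\emph{Proof of (i).} In the closure, the third player receives the first player's measurement $y^1$ after one step. Take $u^1=u^2=0$ and $u^3(t)=-Hy^1(t-1)$. Then $o(t)$ is a fixed linear function of noises within the module. So every signal is a fixed linear function of a bounded number of nearby noises, and the gain is bounded independently of $L$. Apply Theorem~\ref{thm:main}(ii).

\emph{Choice of the wiring.} Call a module \emph{regular} if each of its ancestors is joined to it by exactly one path of wires. We claim that the bijections can be chosen so that
\begin{itemize}
\item[(W1)] fewer than $N_0/8$ modules are irregular;
\item[(W2)] for any set $D$ of $N_0/4$ modules in a layer, and any set $D'$ of $N_0/8$ modules in the next layer, fewer than $27N_0/4$ wires run from $D$ to $D'$.
\end{itemize}
We use the standard random construction of expanders \cite{Pi73}. Choose all bijections independently and uniformly.

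Explore the ancestors of a given module one wire at a time, stopping at the first repeated module. At most $\kappa_0$ wires are revealed. Each leads to a module already seen with probability at most $\kappa_0/(N_0-\kappa_0)$. So the module is irregular with probability at most $1/(63L)$. Layer $0$ is regular, and Markov's inequality shows that (W1) fails with probability at most $8/63$.

For (W2), note that $9N_0$ wires enter $D'$. Any specified $k$ of them all come from $D$ with probability at most $4^{-k}$. So (W2) fails with probability at most
\[
L\cdot4^{N_0}\cdot2^{9N_0}\cdot4^{-27N_0/4}=L\,2^{-5N_0/2}<\tfrac12 .
\]
Hence a wiring with both properties exists. Fix one.

\emph{Proof of (ii).} Fix a linear law and a time $s\ge0$. Every signal is linear in the noises. Keep only the part due to the process noises that enter the states $\xi$ of layer $0$ at time $s$. By independence, this can only decrease second moments.

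In a module of layer $\ell$, this part of $\xi$ vanishes before time $s+2\ell$, and those of $\chi$ and $\sigma$ vanish before time $s+2\ell+1$. Write $\xi$ for $\xi(s+2\ell)$ and $o$ for $o(s+2\ell+1)$. The inputs $u^1(s+2\ell)$ and $u^2(s+2\ell+1)$ are linear functionals of $\xi$, and both act along $\one$. The input $u^3(s+2\ell+1)$ is a fixed vector times the scalar $u^1(s+2\ell)$. Thus
\begin{equation}\label{eq:rank}
o=(H+E)\xi,\qquad\operatorname{rank}E\le2,
\end{equation}
where $E$ may depend on the module and on $s$.

Call an entry of $\xi$ in layer $\ell$, and the wire feeding it, \emph{strong} if its variance is at least $\theta^{2\ell}$, and \emph{weak} otherwise. Call a module \emph{live} if it is regular and has at least three strong entries. In a regular module, the entries of $\xi$ depend on disjoint sets of noises, so they are independent.

Let $I$ index three strong entries of a live module, and let $I'$ index any three entries of $o$. By \eqref{eq:rank}, $E_{I'I}$ annihilates some unit vector, so $\|(H+E)_{I'I}\|\ge\sqrt3\,\theta$. By independence,
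\[
\sum_{j\in I'}\E[o_j^2]\ge\theta^{2\ell}\sum_{j\in I',\,i\in I}(H+E)_{ji}^2\ge3\theta^{2\ell+2}.
\]
So at most two of the wires leaving a live module are weak.

We show by induction that each layer has at most $N_0/4$ modules that are not live. In layer $0$ all modules are live. Suppose that those of layer $\ell$ that are not live lie in a set $D$ of size $N_0/4$. Suppose also that layer $\ell+1$ contains a set $D'$ of $N_0/8$ modules, each with at most two strong entries. Then at least $70N_0/8$ weak wires enter $D'$, and at most $2N_0$ of them come from live modules. So at least $27N_0/4$ come from $D$, contrary to (W2). Hence fewer than $N_0/8$ modules of layer $\ell+1$ lack three strong entries. Together with (W1), this completes the induction.

Layer $L$ therefore has at least $3N_0/4$ live modules, each with $\E|\xi|^2\ge3\theta^{2L}$. Since $s$ was arbitrary, the cost per player is at least $3\theta^{2L}/(4(L+1))$. As $n=768L(L+1)72^{2L}$ and $\theta=72^{\alpha+1}$, this exceeds $n^\alpha$ for all large $L$. These values of $L$ give the required family.
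\end{proof}

\end{document}
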